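\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\tilde E}
\newcommand{\Ls}{\mathcal{L}^{\star}}
\newcommand{\Bs}{\mathcal{B}^{\star}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ep}{\varepsilon}

\title{A direct proof of half-order convergence of a splitting-up scheme for nondegenerate filtering with point process observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a direct proof of the half-order error estimate of Zhang, Zou, Chai and Cao for a time discretized splitting-up approximation of the Zakai equation with correlated Wiener noise and point process observations. The proof sums a single one-step inequality in a resolvent norm. We assume uniformly nondegenerate noise, and a signal drift that is independent of the observation or Lipschitz in it. The drifts and the jump intensity need only be bounded and continuous in the state, and no smoothness of the solution is assumed. For small stepsize $\kappa$, the root mean square $L^2$ error is $O(\sqrt\kappa)$ at all nodes if the initial density is in $H^1$, and $O(\sqrt{\kappa/t})$ at time $t$ if it is in $L^2$. Two examples show that the uniform estimate can fail if either nondegeneracy or the condition on the initial density is omitted.
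\end{abstract}

\noindent\textbf{Keywords:} Zakai equation, splitting-up scheme, resolvent, convergence order

\section{Introduction}

In nonlinear filtering, the law of a hidden signal given noisy observations is obtained by normalizing the solution of a linear stochastic PDE, the Zakai equation. When the observations include a counting process, this equation has jumps. When the signal and observation noises are correlated, its stochastic term contains the gradient of the solution. A splitting-up method treats these terms and the diffusion one after another on each time step.

Bensoussan, Glowinski and R\u{a}\c{s}canu \cite{BGR} and Gy\"ongy and Krylov \cite{GK03} analyzed such methods for continuous noise. Frey, Schmidt and Xu \cite{FSX} studied Galerkin approximations with point process observations. Zhang, Zou, Chai and Cao \cite{ZZCC} proposed a three-stage time discretization, and later combined splitting with a spectral method in space \cite{ZZCC2}. The main result of \cite{ZZCC}, Theorem 14 of the arXiv version, is that the three-stage scheme has mean square order one half. Its proof introduces an intermediate approximation built from the exact flows of the three stages, and bounds that approximation and the commutators of the flows. It then invokes convergence theorems for each Euler stage and Milstein's fundamental theorem. Through Theorem 13 of \cite{ZZCC}, it relies on the solution lying in $H^3$.

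The closest direct argument is the energy method of Gy\"ongy and Millet \cite{GM} for the unsplit implicit Euler scheme with Wiener noise. It gives order one half if the solution is $\frac12$-H\"older in time with values in $L^2(\Omega;H^1)$. Dareiotis and Leahy \cite{DL} treated unsplit schemes with jumps and several times differentiable coefficients. The hypotheses of \cite{ZZCC} do not supply such regularity: a jump multiplies the density by a function that is merely continuous.

In this paper we compare the scheme directly with the exact solution. Adding the three stages gives a semi-implicit Euler step with two correction terms. We measure its error in a resolvent norm that becomes the $L^2$ norm at the node of interest. The weak norm absorbs the roughness of the coefficients, and the one-step inequalities telescope by the inequality of arithmetic and geometric means. The intermediate approximation, the $H^3$ hypothesis and all external convergence theorems are thus removed. From the theory of stochastic PDEs we use only variational well-posedness and the energy identity.

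Read literally, with only its listed hypotheses H1--H3 and an $L^2$ initial density, Theorem 14 of \cite{ZZCC} is false; see section \ref{sec5}. We therefore make two conditions explicit. The first is a uniform bound for the inverse of the matrix $I-b^TD^{-1}b$ defined below, which is already inverted in \cite[Section 2.2]{ZZCC}. The second is that the initial density lies in $H^1$. It replaces the $H^3$ hypothesis on the solution, and is needed only for uniformity near $t=0$.

Several of our devices are classical. The error equation is set up as in \cite{GM}. Lemma \ref{lem:res} is a commutator estimate of Friedrichs type \cite{Fr}, and time dependent operator weights in energy estimates are familiar from \cite{FT}. Freezing a rough integrand at the final time, as in Lemma \ref{lem:reg}, is used for stochastic convolutions in \cite{KL}. For error bounds with nonsmooth data in other settings, see \cite{Th,NT}.

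Section \ref{sec2} describes the model and estimates the exact solution. Section \ref{sec3} introduces the scheme and proves the one-step inequality. Section \ref{sec4} proves the error estimate, and section \ref{sec5} gives the two examples.

\section{The filtering model and its Zakai equation}\label{sec2}

\subsection{Model and assumptions}

The signal $X_t\in\R^d$ and the continuous observation $Y_t\in\R^q$ satisfy
\[
dX_t=g(X_t,Y_t)\,dt+\sigma(X_t)\,dw^1_t,\qquad
dY_t=h(X_t)\,dt+b(Y_t)\,dw^1_t+\tilde b(Y_t)\,dw^2_t
\]
on $[0,T]$, with independent Wiener processes $w^1,w^2$. One also observes a counting process $Z_t$ of intensity $\lambda(X_t)$, where $\lambda$ is continuous and lies between two positive constants. Put $A=(a_{ij})=\frac12\sigma\sigma^T$ and $D=bb^T+\tilde b\tilde b^T$.

\begin{itemize}
\item[\bf H1] $X_0$ and $Y_0$ have finite second moments.
\item[\bf H2] $g$ and $h$ are bounded and continuous, $\sigma\in C^2$ has bounded first and second derivatives, and $b,\tilde b\in C^1$ have bounded derivatives. If $g$ depends on $y$, it is Lipschitz in $y$ uniformly in $x$.
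\item[\bf H3] The eigenvalues of $A(x)$ and $D(y)$ lie in a fixed compact subset of $(0,\infty)$.
\item[\bf H4] For some $\ep\in(0,\frac13]$ and all $y$, we have $b^TD^{-1}b\le(1-3\ep)I$.
\end{itemize}

The Zakai operator in \cite{ZZCC} is written with $g=g(x)$, so the last sentence of H2 covers the equation treated there. Given H3, condition H4 says that $\tilde b\tilde b^T$ is uniformly positive definite. It is automatic if $b=0$. We assume H1--H4 in sections \ref{sec2}--\ref{sec4}.

\subsection{The Zakai equation}

We work under the reference measure $\tilde P$, with expectation $\E$ and a filtration $(\F_t)$ satisfying the usual conditions. Here $dY=D(Y)^{1/2}d\bar Y$, where $\bar Y$ is an $(\F_t)$-Wiener process, and $Z$ is an independent $(\F_t)$-Poisson process of rate one. Since $D^{1/2}$ is bounded and Lipschitz,
\begin{equation}\label{eq:Y}
\E\big(|Y_t-Y_s|^2\mid\F_s\big)\le C(t-s),
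\end{equation}
and $Y$ is a function of $Y_0$ and $\bar Y$. Hence $Z$ is also a Poisson process for $\mathcal G_t=\F_t\vee\sigma(Y_s:s\le T)$. We write $\tilde Z_t=Z_t-t$.

Let $H=L^2(\R^d)$, with norm $\|\cdot\|$, and $V=H^1(\R^d)$. Fix $\mu\ge0$ and an $\F_0$-measurable $p_0\in L^2(\Omega;H)$. The equation to be approximated is
\begin{equation}\label{eq:zakai}
dp=(\Ls_t-\mu)p\,dt+dM,\qquad dM=\Bs_tp\,dY+\Cc p(t-)\,d\tilde Z,\qquad p(0)=p_0,
\end{equation}
where the subscript $t$ means evaluation at $y=Y_t$, and
\[
\Ls(y)u=\sum_{i,j}\partial_i\partial_j(a_{ij}u)-\operatorname{div}(gu),\quad
\Bs(y)u=\big(uh^T-\operatorname{div}(\sigma u)\,b^T\big)D^{-1},\quad \Cc u=(\lambda-1)u.
\]
The divergence of a matrix is taken column by column. The solution is $e^{-\mu t}$ times the unnormalized conditional density. Constants $C$ depend only on $T$, $\mu$, the dimensions and the bounds on the coefficients.

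Set $Su=(\nabla u)^T\sigma$, a row vector with entries $S_ju$, and
\[
G=I-\operatorname{div}(A\nabla\,\cdot\,)=I+\tfrac12\sum_jS_j^*S_j .
\]
The operator $G\ge I$ is self-adjoint with domain $H^2(\R^d)$. We use the norms
\[
\|u\|_k=\|G^{k/2}u\|,\qquad |u|_k=(\E\|u\|_k^2)^{1/2},
\]
summing squares over the components of a vector. For $k=0,\pm1,\pm2$, the norm $\|\cdot\|_k$ is equivalent to that of $H^k$. Moreover $\|Su\|^2\le2\|u\|_1^2$. By H2 and H3,
\begin{equation}\label{eq:dec}
\Ls(y)-\mu=-G+F(y),\qquad \Bs(y)u=-(Su)\,b^TD^{-1}+K(y)u,
\end{equation}
where the matrix $b^TD^{-1}$ and the operators $F(y):H\to V'$ and $K(y):H\to L^2(\R^d;\R^q)$ are bounded and Lipschitz in $y$. Thus H4 gives the coercivity condition
\[
2\langle(\Ls(y)-\mu)u,u\rangle+\|\Bs(y)u\,D^{1/2}\|^2+\|\Cc u\|^2\le-\ep\|u\|_1^2+C\|u\|^2 .
\]
By \cite{Gy82}, equation \eqref{eq:zakai} therefore has a unique adapted c\`adl\`ag $H$-valued solution in $L^2(\Omega\times(0,T);V)$, and
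\begin{equation}\label{eq:energy}
\sup_{t\le T}|p(t)|_0^2+\omega(0,T)\le C|p_0|_0^2,\qquad\text{where }\ \omega(s,t)=\int_s^t|p(\theta)|_1^2\,d\theta .
\end{equation}
We also use the energy identity \cite{GK82}. Suppose that $du=\phi\,dt+dM'$, that $u$ and $\phi$ are adapted and square integrable with values in $V$ and $V'$, and that $M'$ is a square integrable $H$-valued martingale. Then
$|u(t)|_0^2=|u(s)|_0^2+2\E\int_s^t\langle\phi,u\rangle\,d\theta+|M'_t-M'_s|_0^2$.

\subsection{Regularity of the solution}

For $\tau>0$ let $J_\tau=(I+\tau G)^{-1}$. By the spectral theorem, $\|J_\tau u\|_k$ decreases in $\tau$, and
\begin{equation}\label{eq:J}
\|J_\tau u\|_{k+j}\le\tau^{-j/2}\|u\|_k\quad(j=0,1,2),\qquad
\int_0^\infty\|J_\tau u\|_1^2\,d\tau=\|u\|^2 .
\end{equation}
The first lemma says that coercivity survives the application of $J_\tau$.

\begin{lemma}\label{lem:res}
For $k=0,1$, $\tau>0$ and $u\in H^k$,
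\begin{align}
\|J_\tau Su\|_k&\le\sqrt2\,\|J_\tau u\|_{k+1}+C\|u\|_k,\label{eq:S}\\
\|J_\tau\Bs(y)u\,D(y)^{1/2}\|_k^2&\le(2-5\ep)\|J_\tau u\|_{k+1}^2+C\|u\|_k^2+C\|J_\tau K(y)u\|_k^2.\label{eq:B}
\end{align}
\end{lemma}

\begin{proof}
The commutator $\Theta=GS-SG$ is a second-order operator. Its coefficients are bounded and its leading coefficients are Lipschitz, so it is bounded from $V$ to $V'$. Put $w=J_\tau u$. Applying $J_\tau S$ to $u=w+\tau Gw$ gives
\[
J_\tau Su=Sw-\tau J_\tau\Theta w .
\]
By \eqref{eq:J}, $\|\tau J_\tau\Theta w\|_k\le C\tau^{(1-k)/2}\|w\|_1\le C\|u\|_k$. This proves \eqref{eq:S} for $k=0$. For $k=1$, we have in addition
\[
\|Sw\|_1^2=\sum_j(Gw,S_j^*S_jw)+\langle\Theta w,Sw\rangle\le2\|w\|_2^2+C\|w\|_1\|Sw\|_1,
\]
so that $\|Sw\|_1\le\sqrt2\|w\|_2+C\|u\|_1$. Finally, the matrix $b^TD^{-1/2}$ is independent of $x$ and has norm at most $\sqrt{1-3\ep}$. Hence \eqref{eq:dec}, \eqref{eq:S} and Young's inequality give \eqref{eq:B}.
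\end{proof}

We collect the lower order terms in the vector $f(s)=\big(G^{-1/2}F_sp(s),\,K_sp(s),\,\Cc p(s)\big)$.

\begin{lemma}\label{lem:inc}
For $0\le s\le t\le T$, we have $|p(t)-p(s)|_0^2+|f(t)-f(s)|_0^2\le C\omega(s,t)$.
\end{lemma}

\begin{proof}
Let $v(\theta)=e^{-(\theta-s)G}p(s)$ and $w=p-v$. Then $w(s)=0$ and $dw=(-Gw+F_\theta p)\,d\theta+dM$. The energy identity gives $|w(t)|_0^2+\int_s^t|w|_1^2\,d\theta\le C\omega(s,t)$. Since $(1-a)^2\le1-a^2$ on $[0,1]$, the spectral theorem gives
\[
|v(t)-p(s)|_0^2\le|p(s)|_0^2-|v(t)|_0^2=2\int_s^t|p-w|_1^2\,d\theta\le C\omega(s,t).
\]
This proves the bound for $p$. That bound implies $(t-s)|p(s)|_0^2\le C\omega(s,t)$. The bound for $f$ follows, because \eqref{eq:Y} yields $|f(t)-f(s)|_0^2\le C|p(t)-p(s)|_0^2+C(t-s)|p(s)|_0^2$.
\end{proof}

Define
\[
m_\tau(s)=|J_\tau\Bs_sp(s)D(Y_s)^{1/2}|_1^2+|J_\tau\Cc p(s)|_1^2,\qquad
\Lambda(t)=|p_0|_0^2+|J_{\ep t}p_0|_1^2 .
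\]
Then $|J_\tau(M_t-M_s)|_1^2=\int_s^tm_\tau\,d\theta$. The function $\Lambda$ is nonincreasing, and by \eqref{eq:J}
\begin{equation}\label{eq:Lam}
\Lambda(t)\le2|p_0|_1^2,\qquad \Lambda(t)\le C|p_0|_0^2/t,\qquad \int_0^T\Lambda\,dt\le C|p_0|_0^2 .
\end{equation}

\begin{lemma}\label{lem:reg}
For $0<t\le T$, we have $\displaystyle |p(t)|_1^2+\int_0^tm_{\ep(t-s)}(s)\,ds\le C\Lambda(t)$.
\end{lemma}

\begin{proof}
For $s<t$ write $J=J_{\ep(t-s)}$, $v=Jp(s)$, $m=m_{\ep(t-s)}(s)$ and $\chi=|p(s)|_1^2+|Jf(s)|_1^2$. By \eqref{eq:B}, $m\le(2-5\ep)|v|_2^2+C\chi$. On $[0,t)$ the process $v$ is a $V$-valued semimartingale, with
\[
dv=(-Gv+\ep GJv+JF_sp)\,ds+J\,dM .
\]
It\^o's formula in $V$ gives
\[
\frac{d}{ds}|v|_1^2\le-(2-2\ep)|v|_2^2+2|v|_2|Jf|_1+m\le-2\ep|v|_2^2+C\chi .
\]
We integrate and let $s\uparrow t$. By Lemma \ref{lem:inc}, $v(s)\to p(t)$ in $L^2(\Omega;H)$. By lower semicontinuity of $|\cdot|_1$, the left side of the lemma is at most $C\Lambda(t)+C\int_0^t\chi\,ds$.

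Now write $f(s)=f(t)+(f(s)-f(t))$. By \eqref{eq:energy}, \eqref{eq:J} and Lemma \ref{lem:inc},
\[
\int_0^t\chi\,ds\le C|p_0|_0^2+C\int_0^t\frac{\omega(s,t)}{t-s}\,ds
=C|p_0|_0^2+C\int_0^t|p(s)|_1^2\log\frac{t}{t-s}\,ds .
\]
Since $\log(1+a)\le\sqrt a$, the left side of the lemma is at most $C\Lambda(t)+C\Psi(t)$, where
\[
\Psi(t)=\int_0^t\sqrt{\frac{s}{t-s}}\;|p(s)|_1^2\,ds\in[0,\infty].
\]
In particular $|p(s)|_1^2\le C|p_0|_0^2/s+C\Psi(s)$ for all $s>0$. Insert this once into the definition of $\Psi(t)$. Tonelli's theorem and the identity $\int_\theta^t((t-s)(s-\theta))^{-1/2}ds=\pi$ give $\Psi(t)\le C|p_0|_0^2+C\omega(0,T)\le C\Lambda(t)$.
\end{proof}

\section{The splitting-up scheme and its stability}\label{sec3}

\subsection{The scheme}

Let $\kappa=T/N$, $t_r=r\kappa$, $I_r=[t_r,t_{r+1}]$ and $\nu=\mu/3$. We assume $\kappa\le\kappa_0$, where $\kappa_0\le1$ is small and depends on the same quantities as $C$. The symbol $\Delta$ denotes an increment over $I_r$, and $\E_r=\E(\,\cdot\mid\F_{t_r})$. Starting from $p_0$, the scheme of \cite{ZZCC} computes $p_{r+1}$ from $p_r$ in three stages:
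\begin{equation}\label{eq:scheme}
\begin{aligned}
z_r'&=(1-\nu\kappa)p_r+\Bs_{t_r}p_r\,\Delta Y,\\
z_r&=z_r'+\kappa(\Ls_{t_r}-\Cc-\nu)z_r,\\
p_{r+1}&=(1-\nu\kappa)z_r+\Cc z_r\,\Delta Z .
\end{aligned}
\end{equation}
Put $e_r=p(t_r)-p_r$ and $\omega_r=\omega(t_r,t_{r+1})$.

\begin{lemma}\label{lem:z}
The scheme determines $z_r,p_{r+1}\in L^2(\Omega;H)$ uniquely, and for $s\in I_r$
\[
|z_r-p_r|_0^2+|z_r-p(s)|_0^2\le C(|e_r|_0^2+\omega_r).
\]
\end{lemma}

\begin{proof}
With $\hat F=F_{t_r}-\Cc+2\nu$, the first two stages are equivalent to
\[
(I-\kappa J_\kappa\hat F)(z_r-p_r)=Up_r,\qquad
Uu:=J_\kappa\big(-\kappa Gu+\kappa(\hat F-\nu)u+\Bs_{t_r}u\,\Delta Y\big).
\]
By \eqref{eq:J}, $\kappa J_\kappa\hat F$ has norm at most $C\sqrt\kappa\le\frac12$ on $H$. The operator $\Bs(y)$ is bounded from $H$ to $V'$ and from $V$ to $H$. So $|Uu|_0\le C\min(|u|_0,\sqrt\kappa\,|u|_1)$ for $\F_{t_r}$-measurable $u$. This proves solvability, by induction on $r$. By linearity it also gives
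\[
|z_r-p_r|_0^2\le C|p_r-u|_0^2+C\kappa|u|_1^2 .
\]
Choose $u=\kappa^{-1}\E_r\int_{I_r}p(s)\,ds$. Then $\kappa|u|_1^2\le\omega_r$, and $|u-p(t_r)|_0^2\le C\omega_r$ by Lemma \ref{lem:inc}. This bounds $z_r-p_r$, and Lemma \ref{lem:inc} then bounds $z_r-p(s)$.
\end{proof}

\subsection{A one-step estimate}

For $\tau\ge\kappa$ define the weight $W_\tau$ and, for a random element $\rho$ of $H^{-2}$, the quantity $[\rho]_\tau$ by
\[
W_\tau=(I+\kappa G)J_\tau,\qquad [\rho]_\tau^2=|J_\tau\rho|_0^2+\kappa^{-1}|\E_rJ_\tau\rho|_{-1}^2 .
\]
Note that $W_\kappa=I$. The next lemma shows that each step backward in time allows $\tau$ to increase by $\ep\kappa$.

\begin{lemma}\label{lem:step}
Let $u,u'\in L^2(\Omega;H)$, with $u$ being $\F_{t_r}$-measurable, and suppose that
$(I+\kappa G)u'=u+\Bs_{t_r}u\,\Delta Y+\rho$. Then for $\tau\ge\kappa$
\[
|W_\tau u'|_0^2\le|W_{\tau+\ep\kappa}u|_0^2+C\kappa|u|_0^2+C[\rho]_\tau^2 .
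\]
\end{lemma}

\begin{proof}
We have $W_\tau u'=w+\xi+\eta$, where $w=J_\tau u$, $\xi=J_\tau\Bs_{t_r}u\,\Delta Y$ and $\eta=J_\tau\rho$. By \eqref{eq:Y} and H3, $\E_r(\Delta Y\Delta Y^T)\le(1+C\sqrt\kappa)\kappa D(Y_{t_r})$. For small $\kappa_0$, inequality \eqref{eq:B} therefore gives $|\xi|_0^2\le(2-4\ep)\kappa|w|_1^2+C\kappa|u|_0^2$. Since $\E_r\xi=0$, Young's inequality yields
\begin{align*}
|W_\tau u'|_0^2&=|w|_0^2+2\E(w,\E_r\eta)+|\xi+\eta|_0^2\\
&\le|w|_0^2+(2-2\ep)\kappa|w|_1^2+C\kappa|u|_0^2+C[\rho]_\tau^2 .
\end{align*}
It remains to bound the first two terms by $|W_{\tau+\ep\kappa}u|_0^2$. By the spectral theorem for $\kappa G$, it suffices to show, for $x\ge0$ and $a=\tau/\kappa\ge1$, that
\[
\big(1+(2-2\ep)x\big)\Big(1+\frac{\ep x}{1+ax}\Big)^2\le(1+x)^2 .
\]
The worst case is $a=1$, where this reads
\[
1\cdot\big(1+(2-2\ep)x\big)\big(1+(1+\ep)x\big)^2\le(1+x)^4 .
\]
This holds because the four factors on the left have arithmetic mean $1+x$.
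\end{proof}

\section{Error analysis}\label{sec4}

We can now state the main result.

\begin{theorem}\label{thm:main}
Assume H1--H4. Let $\mu\ge0$, and let $p_0\in L^2(\Omega;H)$ be $\F_0$-measurable. Then the solutions of \eqref{eq:zakai} and \eqref{eq:scheme} satisfy $\max_{n\le N}\E\|p(t_n)-p_n\|^2\to0$ as $\kappa\to0$. For $\kappa\le\kappa_0$ and $1\le n\le N$,
\begin{equation}\label{eq:rough}
\{\E\|p(t_n)-p_n\|^2\}^{1/2}\le C\sqrt{\kappa/t_n}\;|p_0|_0 .
\end{equation}
If $p_0\in L^2(\Omega;V)$, then also
\begin{equation}\label{eq:main}
\{\E\|p(t_n)-p_n\|^2\}^{1/2}\le C\sqrt\kappa\;|p_0|_1 .
\end{equation}
\end{theorem}

The proof needs one more estimate, for the defect of a single step. Adding the three lines of \eqref{eq:scheme} gives
\begin{align*}
(I+\kappa G)p_{r+1}={}&p_r+\kappa F_{t_r}z_r+\Bs_{t_r}p_r\,\Delta Y+\Cc z_r\,\Delta\tilde Z\\
&+\nu\kappa(z_r-p_r)+\kappa G(p_{r+1}-z_r).
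\end{align*}
We subtract this from \eqref{eq:zakai}, integrated over $I_r$, and obtain in $H^{-2}$
\begin{equation}\label{eq:err}
(I+\kappa G)e_{r+1}=e_r+\Bs_{t_r}e_r\,\Delta Y+\rho_r,
\end{equation}
where $\rho_r$ is the sum of
\begin{gather*}
\rho^{(1)}=G\int_{I_r}\big(p(t_{r+1})-p(s)\big)\,ds,\qquad
\rho^{(2)}=\int_{I_r}\big(\Bs_sp(s)-\Bs_{t_r}p(t_r)\big)\,dY_s,\\
\rho^{(3)}=\int_{I_r}\big(F_sp(s)-F_{t_r}z_r-\nu(z_r-p_r)\big)\,ds,\\
\rho^{(4)}=\int_{(t_r,t_{r+1}]}\Cc\big(p(s-)-z_r\big)\,d\tilde Z_s,\qquad
\rho^{(5)}=-\kappa G(\Cc\,\Delta Z-\nu\kappa)z_r .
\end{gather*}
The variable $z_r$ is $\mathcal G_{t_r}$-measurable, so $\rho^{(4)}$ is a stochastic integral in the filtration $(\mathcal G_t)$.

\begin{lemma}\label{lem:def}
For $\tau\ge\kappa$, we have $[\rho_r]_\tau^2\le CQ$, where
\[
Q=\kappa(|e_r|_0^2+\omega_r)+(\kappa/\tau)^2\omega_r+\kappa\int_{I_r}m_\tau(s)\,ds .
\]
\end{lemma}

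\begin{proof}
Put $\mathcal N(u)=|J_\tau u|_1+|u|_0$, and let $s,s'\in I_r$. The drift part of $p(s')-p(s)$ has $|\cdot|_{-1}^2$ at most $C\kappa\omega_r$. Applying \eqref{eq:J} to this part, the isometry to the martingale part, and Lemma \ref{lem:inc}, we get
\begin{equation}\label{eq:N}
\mathcal N\big(p(s')-p(s)\big)^2\le C\kappa\tau^{-2}\omega_r+C\int_{I_r}m_\tau\,d\theta+C\omega_r\le CQ/\kappa .
\end{equation}
We treat the five terms in turn, noting that $\E_r\rho^{(2)}=\E_r\rho^{(4)}=0$.

\begin{enumerate}
\item By \eqref{eq:J} and Lemma \ref{lem:inc}, $|J_\tau\rho^{(1)}|_0^2\le C(\kappa/\tau)^2\omega_r$. By \eqref{eq:N}, $\kappa^{-1}|J_\tau\rho^{(1)}|_{-1}^2\le CQ$.

\item The integrand of $\rho^{(2)}$ is $\Bs_s(p(s)-p(t_r))+(\Bs_s-\Bs_{t_r})p(t_r)$. By the isometry, \eqref{eq:Y}, \eqref{eq:dec} and \eqref{eq:S},
\[
|J_\tau\rho^{(2)}|_0^2\le C\int_{I_r}\Big(\mathcal N\big(p(s)-p(t_r)\big)^2+\kappa\,\mathcal N\big(p(t_r)\big)^2\Big)\,ds .
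\]
This is at most $CQ$, by \eqref{eq:N} and $\mathcal N(p(t_r))\le\mathcal N(p(s)-p(t_r))+2|p(s)|_1$.

\item Add and subtract $F_{t_r}p(t_r)$ in $\rho^{(3)}$. Lemmas \ref{lem:inc} and \ref{lem:z} give $|\rho^{(3)}|_{-1}^2\le C\kappa^2(|e_r|_0^2+\omega_r)$. Since $\tau\ge\kappa$, we get $[\rho^{(3)}]_\tau^2\le2\kappa^{-1}|\rho^{(3)}|_{-1}^2\le CQ$.

\item By the isometry and Lemma \ref{lem:z}, $|J_\tau\rho^{(4)}|_0^2\le C\int_{I_r}|p(s)-z_r|_0^2\,ds\le CQ$.

\item The increment $\Delta Z$ is independent of $\mathcal G_{t_r}$ and has mean and variance $\kappa$. Hence $[\rho^{(5)}]_\tau^2\le C(\kappa/\tau)^2\kappa|z_r|_0^2$. This is at most $CQ$, because $\kappa|z_r|_0^2\le2\int_{I_r}|z_r-p(s)|_0^2\,ds+2\omega_r$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $n$, and for $0\le r<n$ set $\tau_r=\kappa+\ep(t_n-t_{r+1})$. Apply Lemma \ref{lem:step} to \eqref{eq:err} with $\tau=\tau_r$ and sum over $r$. The weighted norms telescope. Since $W_{\tau_{n-1}}=I$ and $e_0=0$,
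\[
|e_n|_0^2\le C\sum_{r<n}\big(\kappa|e_r|_0^2+[\rho_r]_{\tau_r}^2\big).
\]
We have $\tau_r\ge\ep\kappa(n-r)\ge\ep(t_n-s)$ for $s\in I_r$. So Lemmas \ref{lem:def} and \ref{lem:reg} and \eqref{eq:energy} give
\[
|e_n|_0^2\le C\kappa\sum_{r<n}|e_r|_0^2+C\gamma_n,\qquad
\gamma_n=\kappa\Lambda(t_n)+\sum_{r<n}\frac{\omega_r}{(n-r)^2}.
\]
By \eqref{eq:energy} and \eqref{eq:Lam}, $\kappa\sum_{j=1}^N\gamma_j\le C\kappa|p_0|_0^2\le C\gamma_n$. The discrete Gronwall inequality now yields $|e_n|_0^2\le C\gamma_n$.

If $p_0\in L^2(\Omega;V)$, then Lemma \ref{lem:reg} and \eqref{eq:Lam} give $\omega_r\le C\kappa|p_0|_1^2$, and \eqref{eq:main} follows. In general they give $\omega_r\le C|p_0|_0^2/(r+1)$, where for $r=0$ we use \eqref{eq:energy}. Then \eqref{eq:rough} follows from
\[
\sum_{r<n}\frac{n+1}{(r+1)(n-r)^2}=\sum_{r<n}\Big(\frac1{(r+1)(n-r)}+\frac1{(n-r)^2}\Big)\le2\sum_{j\ge1}\frac1{j^2}.
\]
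Finally, the error is linear in $p_0$, so the two estimates imply
\[
\max_n|e_n|_0\le C\sqrt\kappa\,|J_\tau p_0|_1+C|p_0-J_\tau p_0|_0
\]
for every $\tau>0$. Let $\kappa\to0$ and then $\tau\to0$.
\end{proof}

\section{Two examples}\label{sec5}

In this section we show that H1--H3 alone do not give the rate. Take $d=q=1$, $\sigma=\lambda=1$, $g=h=0$ and $b^2+\tilde b^2=1$. Then $Y-Y_0$ is a Wiener process. Write $a=\kappa\xi^2$, where $\xi$ is the Fourier variable. The exact solution satisfies
\[
|\hat p(t,\xi)|^2=|\hat p_0(\xi)|^2\exp\Big(-2\mu t-\xi^2\int_0^t\tilde b(Y_s)^2\,ds\Big),
\]
and one step of the scheme multiplies the Fourier transform by
\begin{equation}\label{eq:mult}
\frac{(1-\nu\kappa)\big(1-\nu\kappa-i\xi b(Y_{t_r})\Delta Y\big)}{1+\nu\kappa+a/2}.
\end{equation}
Below, $\kappa$ is small and $c>0$ is independent of $\kappa$.

\medskip\noindent\textbf{Example 1.} Let $b=0$, $\tilde b=1$ and $p_0(x)=e^{-x}\mathbf 1_{x>0}$. Then H1--H4 hold and $p_0\in H\setminus V$. The exact one-step multiplier is $e^{-\mu\kappa-a/2}$. It differs from \eqref{eq:mult} by at least $c$ when $1\le a\le4$. Hence
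\[
|e_1|_0^2\ge c\int_{1\le\kappa\xi^2\le4}\frac{d\xi}{1+\xi^2}\ge c\,\kappa^{1/2}.
\]
So a bound $C\sqrt\kappa$ at all nodes is false for general $p_0\in H$.

\medskip\noindent\textbf{Example 2.} Let $\tilde b(y)=\frac12e^{-y^4}$, $b=(1-\tilde b^2)^{1/2}$ and $p_0(x)=\frac12e^{-|x|}\in V$. Let $Y_0$ be standard normal and independent of $X_0$. Then H1--H3 hold and $I-b^TD^{-1}b$ is invertible everywhere, but H4 fails.

Put $R=\kappa^{-0.3}$ and consider $R\le\xi\le2R$. The event $\inf_{s\le T}Y_s\ge(\log2R)^{1/4}$ has probability at least $ce^{-C\sqrt{\log R}}\ge cR^{-0.1}$, and on this event $\xi^2\tilde b(Y_s)^2\le1$ for all $s$. Therefore $\E|\hat p(T,\xi)|^2\ge cR^{-0.1}|\hat p_0(\xi)|^2$.

On the other hand, $a\ge\kappa^{0.4}$, so the conditional second moment of \eqref{eq:mult} is at most
\[
\frac{1+a}{(1+a/2)^2}=1-\Big(\frac a{2+a}\Big)^2\le1-\frac{\kappa^{0.8}}9 .
\]
Thus $\E|\hat p_N(\xi)|^2\le\exp(-T\kappa^{-0.2}/9)\,|\hat p_0(\xi)|^2$. Since $\hat p_0(\xi)=(1+\xi^2)^{-1}$, the triangle inequality and Plancherel's theorem give
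\[
|e_N|_0^2\ge cR^{-3.1}=c\,\kappa^{0.93}.
\]
Both \eqref{eq:rough} and \eqref{eq:main} fail, even at the fixed time $T$.

\section{Conclusion}

Under H1--H4, the three-stage scheme has order one half at every fixed positive time for $L^2$ initial densities, and uniformly in time for $H^1$ initial densities. The proof rests on the resolvent bound \eqref{eq:B}, used once for the exact solution and once for the error. We have not treated models that violate H4. Example 2 shows that a half-order estimate for them needs further hypotheses.

\begin{thebibliography}{99}
\bibitem{BGR} A. Bensoussan, R. Glowinski, A. R\u{a}\c{s}canu, Approximation of the Zakai equation by the splitting up method, \emph{SIAM J. Control Optim.} 28 (1990), 1420--1431.
\bibitem{GK03} I. Gy\"ongy, N. Krylov, On the splitting-up method and stochastic partial differential equations, \emph{Ann. Probab.} 31 (2003), 564--591.
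\bibitem{FSX} R. Frey, T. Schmidt, L. Xu, On Galerkin approximations for the Zakai equation with diffusive and point process observations, \emph{SIAM J. Numer. Anal.} 51 (2013), 2036--2062.
\bibitem{ZZCC} F. Zhang, Y. Zou, S. Chai, Y. Cao, Numerical analysis of a time discretized method for nonlinear filtering problem with L\'evy process observations, arXiv:2211.14837 (2022).
\bibitem{ZZCC2} F. Zhang, Y. Zou, S. Chai, Y. Cao, A splitting method for nonlinear filtering problems with diffusive and point process observations, \emph{Commun. Comput. Phys.} 36 (2024), 996--1020.
\bibitem{GM} I. Gy\"ongy, A. Millet, Rate of convergence of implicit approximations for stochastic evolution equations, arXiv:math/0606488 (2006).
\bibitem{DL} K. Dareiotis, J.-M. Leahy, Finite difference schemes for linear stochastic integro-differential equations, arXiv:1310.4117 (2013).
\bibitem{Fr} K. O. Friedrichs, The identity of weak and strong extensions of differential operators, \emph{Trans. Amer. Math. Soc.} 55 (1944), 132--151.
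\bibitem{FT} C. Foias, R. Temam, Gevrey class regularity for the solutions of the Navier--Stokes equations, \emph{J. Funct. Anal.} 87 (1989), 359--369.
\bibitem{KL} R. Kruse, S. Larsson, Optimal regularity for semilinear stochastic partial differential equations with multiplicative noise, \emph{Electron. J. Probab.} 17 (2012), no. 65.
\bibitem{Th} V. Thom\'ee, \emph{Galerkin Finite Element Methods for Parabolic Problems}, 2nd ed., Springer, 2006.
\bibitem{NT} J. N. Naik, L. P. Tripathi, Sharp error estimates for a fully discrete finite element method for semilinear SPDEs with multiplicative noise and nonsmooth initial data, arXiv:2609.12485 (2026).
\bibitem{Gy82} I. Gy\"ongy, On stochastic equations with respect to semimartingales III, \emph{Stochastics} 7 (1982), 231--254.
\bibitem{GK82} I. Gy\"ongy, N. V. Krylov, On stochastic equations with respect to semimartingales II. It\^o formula in Banach spaces, \emph{Stochastics} 6 (1982), 153--173.
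\end{thebibliography}

\end{document}
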